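\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Approximating AE solvability for a class of interval linear systems,\\ and hardness of hereditary discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems of $m$ interval linear equations in which the matrix is universally quantified and contains the zero matrix, the right-hand side is a symmetric tolerance, and the variables are bounded away from zero. We show that one linear program determines the least tolerance for which such a system is AE solvable up to a factor of $O(\sqrt{\log m})$. The exponent $1/2$ is optimal: no polynomial time algorithm achieves the factor $(\log m)^{1/2-\varepsilon}$ unless NP has quasi-polynomial time algorithms. Moreover, achieving any constant factor is NP-hard. The same lower bounds hold for the hereditary discrepancy of rational matrices and, under randomized reductions, of set systems. For hereditary discrepancy, the best previous hardness factor known to us was~$2$.
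\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Quantified interval systems describe problems in which some coefficients are beyond our control, while the others can be tuned \cite{Sha}. Hlad\'{i}k \cite{Hla} studied two notions of feasibility for them. An AE solution must serve for all realizations of the $\forall$-coefficients, whereas AE solvability allows the solution to depend on the realization. He characterized AE solvability for systems in which no free variable has an $\exists$-coefficient. For inequalities of this kind he proved that the two notions agree, extending a theorem of Rohn \& Kreslov\'{a} \cite{RK}.

If a free variable does have an $\exists$-coefficient, then \cite{Hla} provides a sufficient condition only. It fails to be necessary already for the system
$$
[-1,1]^{\exists}x\leq-2,\quad [-1,1]^{\forall}x\leq1
$$
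from \cite[Example~1]{Hla}, in which the sign of $x$ must be chosen after the $\forall$-coefficient is known. Since most exact questions on interval systems are intractable \cite{HHC}, sufficient conditions are what one uses in practice. So it is natural to ask how close to necessary an efficiently checkable condition can be.

In this paper, we answer the question for a multidimensional, two-sided version of this example. The answer also yields a new lower bound for a basic problem of discrepancy theory.

\paragraph*{Notation.}
An interval matrix is a set $\iA=[A_c-A_\Delta,A_c+A_\Delta]$ of real $m\times n$ matrices, with midpoint $A_c$ and radius $A_\Delta\geq0$. Inequalities and absolute values are entrywise. We write $e$ for the vector of ones, $e_j$ for the unit vectors, $\|\cdot\|$ for the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. For a set $S$ of columns, $A_S$ is the corresponding submatrix, and $A_{iS}$ is the $i$th row of $A_S$. The logarithm $\log$ is binary. The \emph{distance} of two discrete probability distributions $p,q$, or of random vectors with these distributions, is $\frac12\sum_z|p(z)-q(z)|$.

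\paragraph*{Solution concepts.}
An interval system is \emph{AE solvable} if every realization of its $\forall$-coefficients can be completed by a realization of its $\exists$-coefficients to a solvable system. Let $0\in\iA$ and $t\geq0$. We deal with the system
\begin{align}\label{sys}
\iA^{\forall}x=[-te,te]^{\exists},\qquad [-1,1]^{\exists}x_j\leq-1,\quad j=1,\dots,n.
\end{align}
It is AE solvable if and only if for each $A\in\iA$ there is $x$ with $|Ax|\leq te$ and $|x|\geq e$. Other positive tolerances and lower bounds reduce to this case by scaling rows and columns. Thus \eqref{sys} is AE solvable if and only if $t$ is at least the \emph{margin}
$$
\mu(\iA):=\sup_{A\in\iA}\ \min_{|x|\geq e}\|Ax\|_\infty .
$$
If the constraints $-e\leq x\leq e$ are added, the margin becomes
$$
\mu_\pm(\iA):=\max_{A\in\iA}\ \disc(A),\qquad\mbox{where}\quad\disc(A):=\min_{x\in\{\pm1\}^n}\|Ax\|_\infty
$$
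is the discrepancy of $A$. The \emph{hereditary discrepancy} is $\herdisc(A):=\max_S\disc(A_S)$. Clearly $\mu(\iA)\leq\mu_\pm(\iA)$. Since $0\in\iA$, we also have $\herdisc(A)\leq\mu_\pm(\iA)$ for each $A\in\iA$.

\begin{example}
System \eqref{sys} has an AE solution if and only if $(|A_c|+A_\Delta)|x|\leq te$ for some $|x|\geq e$, provided $A_c=0$; that is, if and only if $A_\Delta e\leq te$. The sufficient condition from \cite{Hla} gives nothing more in this case, since it fixes the sign vector $z$ of $x$ in advance and must then cope with the realization $A_\Delta\diag(z)$. For one row of intervals $[-1,1]$ it requires $t\geq n$, while the margin is~$1$.
\end{example}

Hereditary discrepancy controls the error of rounding real solutions of linear systems to integer ones \cite{LSV}. For discrepancy itself, no finite approximation factor is possible unless $\mathrm{P}=\mathrm{NP}$ \cite{CNN}. In contrast, Matou\v{s}ek, Nikolov \& Talwar \cite{MNT} approximate $\herdisc(A)$ in polynomial time within $O(\log^{3/2}m)$. To the best of our knowledge, the strongest hardness result so far is by Austrin, Guruswami \& H{\aa}stad \cite{AGH}, and it excludes factors smaller than~$2$.

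\paragraph*{Goal.}
We determine how well the margins can be approximated in polynomial time when $0\in\iA$.
\begin{itemize}
\item
One linear program gives both $\mu(\iA)$ and $\mu_\pm(\iA)$ up to a factor of $O(\sqrt{\log m})$ (Proposition~\ref{propLP}).
\item
For each of $\mu$, $\mu_\pm$ and $\herdisc$, with rational input, every constant factor is NP-hard. The factor $(\log m)^{1/2-\varepsilon}$ is impossible unless NP has quasi-polynomial time algorithms. Under the exponential time hypothesis, even $c\sqrt{\log m}/\log\log m$ is impossible for some $c>0$ (Proposition~\ref{propHard}).
\item
Under randomized reductions, the first two lower bounds hold for the hereditary discrepancy of $0/1$ matrices as well (Proposition~\ref{propSets}).
\end{itemize}
The lower bounds are the main result. Section~\ref{sCond} develops two sufficient conditions for AE solvability. The first is the linear program, and the second is the tool for the reduction in Section~\ref{sCompl}. We do not optimize constants.

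%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conditions for AE solvability}\label{sCond}

\subsection{Choice of signs}

Guo, Fang \& Lu \cite{GFL}, building on Banaszczyk \cite{Ban}, recently proved the Koml\'{o}s conjecture: matrices with columns of norm at most one have bounded discrepancy. We need a version in which the two values available to a variable depend on the earlier variables.

Fix arbitrary functions $\sigma_j\colon\R^{j-1}\to[-\frac12,\frac12]$, $j=1,\dots,n$, called \emph{offsets}. A vector $c\in\R^n$ is \emph{admissible} if
$$
c_j+\sigma_j(c_1,\dots,c_{j-1})\in\{\pm1\},\quad j=1,\dots,n.
$$
For zero offsets, and up to constants, the next lemma is due to Karingula \& Lovett \cite[Lemma~1.4]{KL}. The proof is their splitting argument, and only its last step is changed.

\begin{lemma}\label{lmmSplit}
Let $p$ be a finitely supported distribution on $\R^k$, $k\geq n$, with mean $\xi$. Suppose that $p$ has distance at most $\frac15$ from its translate by $e_j$ for each $j\leq n$. Then there is an admissible $c$ such that $\xi+\frac15\sum_{j\leq n}c_je_j\in\conv\supp p$.
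\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Put $v:=\frac12e_n$, and define a distribution on $\R^k\times\{0,1\}$ by
$$
q(z,0):=\tfrac12\max\{p(z+v),p(z-v)\},\quad
q(z,1):=\tfrac12\min\{p(z+v),p(z-v)\}.
$$
Its mean is $(\xi,\beta)$, where $\beta=\sum_zq(z,1)\geq\frac12(1-\frac15)=\frac25$. Sorting pairs of numbers does not increase their $\ell_1$-distance, so $q$ has distance at most $\frac15$ from its translates by $e_1,\dots,e_{n-1}$. By induction, there are admissible $c_1,\dots,c_{n-1}$ such that $(w,\beta)$ is a convex combination of points of $\supp q$, where $w:=\xi+\frac15\sum_{j<n}c_je_j$.

The points $(z,1)$ have total weight $\beta$ in this combination, and for them both $z\pm v$ lie in $\supp p$. For the points $(z,0)$, at least one of $z\pm v$ does. Hence $w+\tau e_n\in\conv\supp p$ for all $\tau$ in some closed interval $T\subseteq[-\frac12,\frac12]$ of length $\beta\geq\frac25$.

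Put $\tau_\pm:=\frac15(\pm1-\sigma_n(c_1,\dots,c_{n-1}))$. Then $\tau_-\leq-\frac1{10}$, $\tau_+\geq\frac1{10}$ and $\tau_+-\tau_-=\frac25$. Removing these two points from $[-\frac12,\frac12]$ leaves three intervals of length at most $\frac25$, none of them closed. So $T$ contains $\tau_+$ or $\tau_-$, and we take five times this number for $c_n$.
\end{proof}

The next proof combines the cosine weights of \cite{GFL,SV} with the idea of subtracting two vectors that have the same rounded image \cite{Beck,Spe}.

\begin{lemma}\label{lmmBal}
Let $B$ and $B'$ have $n$ columns, and let $L\geq1$. Suppose that each column of $B$ has norm at most $1$, and that $B'$ has at most $2^L$ rows, each of norm at most $L^{-1/2}$. Then there is an admissible $c$ such that $\|Bc\|_\infty\leq100$ and $\|B'c\|_\infty\leq800$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of those $x\in\{-20,\dots,20\}^n$ for which $\|B'x\|_\infty\leq80$. By Hoeffding's inequality, $\Omega$ misses at most the fraction $2^{L+1}\exp(-8L)<\frac1{500}$ of this cube. Let $X$ be uniform on $\Omega$. The distance of $X$ and $X+e_j$ is
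$$
\Pr(X+e_j\notin\Omega)\leq\frac{1/41+1/500}{1-1/500}<\frac1{25}.
$$

For $f\in\R$ and $k\in\Z$, put $\chi_k(f):=\cos(\pi(f-k)/2)$ if $|f-k|<1$, and $\chi_k(f):=0$ otherwise. Then $\chi(f)$ is a nonnegative unit vector of $\ell_2(\Z)$, and the map $\chi$ is $\frac\pi2$-Lipschitz. Given $X=x$, let $Y$ have independent integer entries, where $Y_i=k$ with probability $\chi_k((Bx)_i/10)^2$. This conditional law makes sense for every $x\in\Z^n$.

The distance of distributions $p,q$ is at most $\|\sqrt p-\sqrt q\|$. For nonnegative unit vectors $a_i,b_i$ we have
$$
\|{\textstyle\bigotimes_i}a_i-{\textstyle\bigotimes_i}b_i\|^2=2\Big(1-\prod_ia_i^Tb_i\Big)\leq\sum_i\|a_i-b_i\|^2 .
$$
Thus the conditional laws of $Y$ for $x$ and for $x-e_j$ have distance at most $\frac\pi{20}\|Be_j\|\leq\frac\pi{20}$. Consequently, $(X,Y)$ and $(X+e_j,Y)$ have distance at most $\frac1{25}+\frac\pi{20}<\frac15$.

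Draw $X'$ from the conditional law of $X$ given $Y$, conditionally independently of $X$, and put $Z:=X-X'$. The same random map takes $(X,Y)$ to $Z$ and $(X+e_j,Y)$ to $Z+e_j$, so $Z$ and $Z+e_j$ have distance less than $\frac15$. The mean of $Z$ is zero. Both $BX$ and $BX'$ are within $10$ of $10Y$ in each entry, whence $\|BZ\|_\infty\leq20$. Also $\|B'Z\|_\infty\leq160$. Now apply Lemma~\ref{lmmSplit} to the law of $Z$.
\end{proof}

\subsection{A linear programming condition}

We begin with a necessary condition. Its proof is the double sampling argument known from the theory of $\varepsilon$-nets \cite{HW}.

\begin{lemma}\label{lmmNec}
Let $0\in\iA$, $\Delta:=A_\Delta$ and $\mu(\iA)\leq1$. Then for each set $S$ of columns, at most $320|S|$ rows satisfy $\|\Delta_{iS}\|>2$.
\end{lemma}

\begin{proof}
Let $s:=|S|\geq1$, and suppose that there are $320s$ such rows. For each of them, choose two independent realizations $a_i,a'_i$ that vanish outside $S$ and whose entries in $S$ are independent random endpoints of the intervals. Say that $x$ \emph{violates} a row $a$ if $|ax|>1$.

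For a fixed $x$ with $|x|\geq e$, the number $a_ix$ is a constant plus a sum $\xi$ of terms with independent random signs, where $\EE\xi^2>4$ and $\EE\xi^4\leq3(\EE\xi^2)^2$. The Paley--Zygmund inequality gives $\Pr(|\xi|>1)\geq\frac3{16}$. By the symmetry of $\xi$, the vector $x$ violates $a_i$ with probability at least $\frac3{32}$.

Since $\mu(\iA)\leq1$, some $x$ with $|x|\geq e$, depending on the rows $a_i$ only, violates none of them. The number of rows $a_i'$ that it violates has mean at least $30s$ and variance at most the mean. By Chebyshev's inequality, the following event has probability at least $\frac12$: some $x\in\R^S$ violates no $a_i$ and at least $15s$ of the rows $a_i'$.

On the other hand, fix the pairs $\{a_i,a_i'\}$ and order each of them by a fair coin. The set of rows violated by $x$ is determined by the membership of $x$ in $1280s$ open half-spaces of $\R^S$. So there are at most $\sum_{k\leq s}\binom{1280s}{k}<2^{12s}$ such sets. A given set causes the event with probability at most $2^{-15s}$. Hence the event has probability less than $2^{-3s}$, a contradiction.
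\end{proof}

Put $\ell:=1+\lceil\log m\rceil$, and consider the linear program in $\theta\in\R$ and $V,W\in\R^{m\times n}$,
\begin{align}\label{lp}
\min\ \theta\quad\mbox{subject to}\quad V_{ij}+W_{ij}=(A_\Delta)_{ij}^2\ \ \forall i,j,\quad \ell Ve\leq\theta e,\quad W^Te\leq\theta e,\quad V,W\geq0 .
\end{align}
Splittings into a row bounded and a column bounded part are familiar from Schur multipliers \cite{DD}. Here the two parts have different weights.

\begin{proposition}\label{propLP}
Let $0\in\iA$, and let $\theta$ be the optimal value of \eqref{lp}. Then
$$
\frac{\sqrt\theta}{76\sqrt\ell}\leq\mu(\iA)\leq\mu_\pm(\iA)\leq2600\sqrt\theta .
$$
\end{proposition}

\begin{proof}
Assume that $\Delta:=A_\Delta\neq0$, since otherwise all terms vanish. Let $V,W$ be optimal and let $A\in\iA$. As $|A|\leq2\Delta$, we have $A_{ij}^2\leq8\max\{V_{ij},W_{ij}\}$. Write $A=A'+A''$, where $A'$ keeps the entries with $V_{ij}\geq W_{ij}$. The rows of $A'$ have norm at most $\sqrt{8\theta/\ell}$, and the columns of $A''$ have norm at most $\sqrt{8\theta}$. Lemma~\ref{lmmBal} with zero offsets gives $\disc(A)\leq900\sqrt{8\theta}\leq2600\sqrt\theta$.

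For the lower bound, note that realizations with one nonzero entry give $\Delta_{ij}\leq\mu(\iA)$. Scale so that $\mu(\iA)=1$. Fix $S\neq\emptyset$, and call a row \emph{long} if $\|\Delta_{iS}\|^2>4$. We claim that the $r$th largest value $M$ of $\|\Delta_{iS}\|^2$ among the long rows satisfies $M\leq5760|S|/r$.

For $M\leq16$ this follows from Lemma~\ref{lmmNec}. For $M>16$, form $S'$ by keeping each element of $S$ independently with probability $16/M$. For each of the $r$ largest rows, $\|\Delta_{iS'}\|^2$ has mean at least $16$ and variance at most the mean, so it exceeds $4$ with probability at least $\frac89$. Applying Lemma~\ref{lmmNec} to $S'$ and taking expectations, we get $\frac89r\leq320\cdot16|S|/M$, which is the claim.

Summing over $r\leq m$, we find a column $j\in S$ for which the sum of $\Delta_{ij}^2$ over the long rows is at most $5760\ell$. Put these squared entries into $W$ and the other squared entries of the column into $V$. Start with all columns, and repeat this step, each time removing $j$ from $S$. A row contributes to $V$ only after it has ceased to be long, so $Ve\leq4e$. Therefore $\theta\leq5760\ell<76^2\ell$.
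\end{proof}

Thus $t\geq2600\sqrt\theta$ is a polynomially checkable sufficient condition for AE solvability of \eqref{sys}, and it is necessary up to a factor of $O(\sqrt{\log m})$.

\subsection{A condition on submatrices}

The Koml\'{o}s bound charges every row its full squared norm. The following condition charges a long row only logarithmically and a very short row not at all. The proof uses a triangular change of variables, in the spirit of nearest plane rounding \cite{Bab} and of the Gram--Schmidt walk \cite{BDGL}. The offsets of Lemma~\ref{lmmBal} ensure that the result is a sign vector in the original variables.

\begin{proposition}\label{propSub}
Let $A\in\R^{m\times n}$ and $2^L\geq\max\{m,2n\}$. For a set $S$ of columns, put $R(S):=\{i;\ \|A_{iS}\|^2\geq1/(4L^2)\}$. If
\begin{align}\label{condSub}
\sum_{i\in R(S)}\ln\big(1+\|A_{iS}\|^2\big)\leq10^{-5}|S|\quad\mbox{for each }S,
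\end{align}
then $\herdisc(A)\leq801$.
\end{proposition}

\begin{proof}
The assumption passes to column submatrices, so it suffices to bound $\disc(A)$. Put $\delta:=10^{-5}$.

Given $S\neq\emptyset$, let $C$ be the submatrix of $A$ with rows $R(S)$ and columns $S$, and put $Q:=I+C^TC$. By Hadamard's inequality and \eqref{condSub},
$$
\det Q=\det(I+CC^T)\leq\exp(\delta|S|).
$$
The Cholesky factorization of $Q^{-1}$ reads $Q^{-1}=\sum_{j\in S}u_ju_j^T/p_j$, where $u_j-e_j$ is supported on $\{k\in S;\ k>j\}$. Moreover, $\prod_jp_j=\det Q$ and
\begin{align}\label{pivot}
p_j=u_j^TQu_j=1+\|u_j-e_j\|^2+\|Cu_j\|^2\geq1 .
\end{align}
We \emph{accept} $j\in S$ if $p_j\leq\exp(2\delta)$. Then more than one half of $S$ is accepted. Since $I-Q^{-1}$ is positive semidefinite, every row $i$ satisfies
\begin{align}\label{bessel}
\sum_{j\ \mathrm{accepted}}(A_{iS}u_j)^2\leq\exp(2\delta)A_{iS}Q^{-1}A_{iS}^T\leq2\|A_{iS}\|^2 .
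\end{align}

Apply this construction to the set of all columns, then to the set of columns not accepted, and so on. After at most $L$ phases, all columns are accepted. For each $j$, keep the vector $u_j$ from the phase in which $j$ was accepted, extended by zeros to $\R^n$. Renumber the columns by phases, preserving the order within each phase. Then $U:=(u_1,\dots,u_n)$ is lower triangular with unit diagonal.

Write $AU=B''+B'$ as follows. If $j$ was accepted in the phase with the set $S$, then the entries of $Au_j$ in the rows $R(S)$ go to $B''$, and the other entries go to $B'$. By \eqref{bessel}, each row of $B'$ has squared norm at most $L\cdot2/(4L^2)\leq1/L$. By \eqref{pivot}, each column of
$$
B:=200\begin{pmatrix}U-I\\ B''\end{pmatrix}
$$
has squared norm at most $200^2(\exp(2\delta)-1)<1$.

The number $((U-I)c)_j$ depends on $c_1,\dots,c_{j-1}$ only. Let $\sigma_j$ be this number truncated to $[-\frac12,\frac12]$, and take an admissible $c$ from Lemma~\ref{lmmBal}. Then $\|(U-I)c\|_\infty\leq\frac12$, so no truncation takes place for this $c$. Hence $x:=Uc\in\{\pm1\}^n$, and
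$$
\|Ax\|_\infty\leq\|B''c\|_\infty+\|B'c\|_\infty\leq\tfrac12+800.\qedhere
$$
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity}\label{sCompl}

We will construct an interval matrix with $d$ blocks of rows, each of which alone has a bounded margin. If a given instance of an NP-hard problem is satisfiable, then one set of columns is critical for all blocks at once, and the margin is of order $\sqrt d$. If the instance is far from satisfiable, then any set of columns is critical for boundedly many blocks on average, and Proposition~\ref{propSub} applies.

\subsection{Known tools}

A \emph{label cover} instance $\Gamma$ consists of a bipartite multigraph with parts $\mathcal V,\mathcal U$, edge set $E$ and no isolated vertices, a set $\Sigma$ of labels, and a (possibly partial) map $\varphi_f\colon\Sigma\to\Sigma$ for each edge $f$. A labeling of the vertices satisfies an edge $f=(v,u)\in\mathcal V\times\mathcal U$ if $\varphi_f$ maps the label of $v$ to the label of $u$. The largest fraction of edges satisfied by a labeling is $\val(\Gamma)$. The size of $\Gamma$ is $N:=\max\{|E|,|\Sigma|\}$. By repeating all edges, we may assume that $|E|\geq8$.

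\begin{theorem}\label{thmLC}\mbox{}
\begin{enumerate}[(a)]
\item {\rm(Dinur \& Steurer \cite{DS}, based on \cite{MR})}
For each $c>0$, it is NP-hard to distinguish $\val(\Gamma)=1$ from $\val(\Gamma)\leq(\log N)^{-c}$.
\item {\rm(\cite{ALMSS,Raz})}
There is $c_0>0$ such that for each $k\geq1$, a 3-CNF formula of length $\nu$ can be transformed in time $\nu^{O(k)}$ into $\Gamma$ with $\val(\Gamma)=1$ if the formula is satisfiable, and $\val(\Gamma)\leq2^{-c_0k}$ otherwise.
\end{enumerate}
\end{theorem}

We will also use the restricted invertibility theorem of Bourgain \& Tzafriri \cite{BT} in the form of Spielman \& Srivastava. Here $\|\cdot\|_F$ is the Frobenius norm.

\begin{theorem}[\cite{SS}]\label{thmRI}
A nonzero matrix $B$ with $M$ columns has a set $J$ of at least $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns such that $\|B_Jx\|^2\geq\|B\|_F^2\|x\|^2/(4M)$ for each $x\in\R^J$.
\end{theorem}

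\subsection{The reduction}

We associate with $\Gamma$ two nonnegative matrices $F,G$ whose columns are indexed by $\mathcal V\times\Sigma$. Let $\EE$ denote the average over the edges $f=(v,u)\in E$. For a vector $z$ indexed by $\mathcal V\times\Sigma$, put
$$
\lambda_{va}:=\frac{z_{va}}{2\deg v},\qquad
w_v:=\sum_{a}\lambda_{va},\qquad
y_{ub}:=\frac1{\deg u}\sum_{f=(v,u)}\ \sum_{a:\,\varphi_f(a)=b}\lambda_{va},\qquad
\overline w:=\EE w_v .
$$
For each edge $f=(v,u)$,
\begin{itemize}
\item the vector $Fz$ has two entries, both equal to $w_v$;
\item the vector $Gz$ has the entries $y_{ub}$, $b\in\Sigma$, and one more entry equal to $\overline w$.
\end{itemize}
All column sums of $F$ are $1$, and all entries of $F$ and $G$ are at most $\frac12$.

For a real function $g$ and a vector $y$, write $g[y]:=\sum_ig(y_i)$. Given $K\geq4$, define
$$
h(t):=(t-1)_++(t-2)_+,\qquad
\psi(t):=\begin{cases}\min\{t,K\}&\mbox{if }t\geq4,\\0&\mbox{otherwise.}\end{cases}
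$$
If $\Gamma$ has a small value, then $G$ spreads every nonnegative vector more than $F$ does, in the following sense.

\begin{lemma}\label{lmmStep}
If $\val(\Gamma)\leq K^{-2}$, then $h[Fz]-h[Gz]\geq\frac18\psi[Fz]$ for each $z\geq0$.
\end{lemma}

\begin{proof}
We have $h[Fz]-h[Gz]=|E|(\alpha_1+\alpha_2+\beta_1+\beta_2)$, where
\begin{align*}
\alpha_\tau&:=\EE(w_v-\tau)_+-\EE\sum_b(y_{ub}-\tau)_+,\\
\beta_\tau&:=\EE(w_v-\tau)_+-(\overline w-\tau)_+=\min\{\EE(w_v-\tau)_+,\ \EE(\tau-w_v)_+\}\geq0 .
\end{align*}
The sum $\sum_by_{ub}$ is at most the average of $w_v$ over the edges at $u$. Since $\sum_b(y_{ub}-\tau)_+\leq(\sum_by_{ub}-\tau)_+$, Jensen's inequality gives $\alpha_\tau\geq0$.

Put $w'_v:=\min\{w_v,K\}$ and $g_\tau:=\EE(w'_v-\tau)_+$. Then $g_1\geq g_2\geq\frac12\EE\psi(w_v)=\psi[Fz]/(4|E|)$. It is therefore enough to show that $\alpha_1\geq g_2/2$ or $\beta_2\geq g_2/2$.

Suppose first that $g_1<\frac12$. Then
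$$
\EE(2-w_v)_+\geq\EE(2-w'_v)\geq1-g_1>g_2,
$$
and also $\EE(w_v-2)_+\geq g_2$. Hence $\beta_2\geq g_2$.

Suppose now that $g_1\geq\frac12$. For each $v$, scale the numbers $\lambda_{va}$ down to numbers $\lambda'_{va}$ with sum $w'_v$, and define $y'$ from $\lambda'$ in the same way as $y$ from $\lambda$. Give each $u$ a label $b$ maximizing $y'_{ub}$. Give each $v$ a random label, equal to $a$ with probability at least $\lambda'_{va}/K$. The expected fraction of satisfied edges is at least $\EE\max_by'_{ub}/K$. Since $\sum_by'_{ub}\leq K$, we obtain
$$
\EE\sum_b(y'_{ub})^2\leq K\,\EE\max_by'_{ub}\leq K^2\val(\Gamma)\leq1 .
$$
Using $(t-1)_+\leq t^2/4$, we get
$$
\EE\sum_b(y_{ub}-1)_+\leq\EE\sum_b(y'_{ub}-1)_++\EE\sum_b(y_{ub}-y'_{ub})\leq\tfrac14+\EE(w_v-K)_+ .
$$
As $\EE(w_v-1)_+=g_1+\EE(w_v-K)_+$, it follows that $\alpha_1\geq g_1-\frac14\geq g_1/2\geq g_2/2$.
\end{proof}

Let $d\geq1$. Consider the Kronecker products
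$$
P_k:=G^{\otimes k}\otimes F^{\otimes(d-k)},\quad k=0,\dots,d,
$$
and let $P$ consist of the blocks $P_0,\dots,P_{d-1}$ placed one below another. It has at most $N^{2d}$ columns, and its number $m$ of rows satisfies $2^d\leq m\leq d(2N^2)^d\leq N^{3d}$. From now on, $L:=\lceil6d\log N\rceil$. We distinguish two cases:
\begin{align}
\val(\Gamma)&=1,\label{yes}\\
\val(\Gamma)&\leq(20d\log N)^{-6}.\label{no}
\end{align}

\begin{lemma}\label{lmmProd}
If \eqref{yes} holds, then there is an integer vector $z$ with $0\leq z\leq(2N)^de$ such that $Pz$ is a $0/1$ vector with exactly $d\,e^Tz\geq16$ ones. If \eqref{no} holds, then
\begin{align}\label{window}
\sum_{i:\ (Pz)_i\geq1/(4L^2)}\min\{(Pz)_i,L\}\leq16\,e^Tz\quad\mbox{for each }z\geq0 .
\end{align}
\end{lemma}

\begin{proof}
In the first case, take a labeling that satisfies all edges. Put $z^0_{va}:=2\deg v$ if $a$ is the label of $v$, and $z^0_{va}:=0$ otherwise. Then $w_v=\overline w=1$, and $y_{ub}$ is $1$ for the label $b$ of $u$ and $0$ otherwise. So $Fz^0$ and $Gz^0$ are $0/1$ vectors with $2|E|=e^Tz^0$ ones each. The vector $z:=(z^0)^{\otimes d}$ has the required properties.

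In the second case, put $K:=16L^3$. Since $L\leq7d\log N$, condition \eqref{no} implies $\val(\Gamma)\leq K^{-2}$. Let $z\geq0$ and $k<d$. Cut the nonnegative array
$$
\big(G^{\otimes k}\otimes I\otimes F^{\otimes(d-k-1)}\big)z
$$
into vectors $z'$ by fixing all indices but the $(k+1)$st. Then $P_kz$ is composed of the vectors $Fz'$, and $P_{k+1}z$ of the vectors $Gz'$. Lemma~\ref{lmmStep} gives $\psi[P_kz]\leq8(h[P_kz]-h[P_{k+1}z])$. Summing over $k$, we get
$$
\psi[Pz]\leq8h[P_0z]\leq16\,e^TP_0z=16\,e^Tz .
$$
For $16L^2z$ in place of $z$, this is \eqref{window}.
\end{proof}

Let $D_{ij}$ be the largest integer power of two not exceeding $\sqrt{P_{ij}}$, or zero if $P_{ij}=0$. Thus $P_{ij}/4\leq D_{ij}^2\leq P_{ij}$. Let $H$ be the Sylvester--Hadamard matrix of order $m'$, where $m\leq m'<2m$. Define
$$
A^*_{i,(j,k)}:=D_{ij}H_{ik},\qquad \iA^*:=[-|A^*|,|A^*|],
$$
where $j$ runs over the columns of $P$ and $k=1,\dots,m'$. We call $j$ the \emph{type} of the column $(j,k)$. The rational matrix $A^*$ has $m$ rows and $n\leq2N^{5d}$ columns, and it can be constructed in time $N^{O(d)}$. Note that $2^L\geq2\max\{m,n\}$.

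\begin{proposition}\label{propGap}
If \eqref{yes} holds, then each of $\mu(\iA^*)$, $\mu_\pm(\iA^*)$ and $\herdisc(A^*)$ is at least $\sqrt d/23$. If \eqref{no} holds, then each of them is at most $2\cdot10^6$.
\end{proposition}

\begin{proof}
Suppose \eqref{yes}. Take $z$ from Lemma~\ref{lmmProd}, and put $r:=d\,e^Tz$. Let $B$ contain $z_j$ copies of each column $(j,k)$ of $A^*$, so that it has $M=m'r/d$ columns. The rows of $B$ are orthogonal, because those of $H$ are. The $i$th row has squared norm $m'\sum_jD_{ij}^2z_j$. So exactly $r$ rows are nonzero, and their squared norms lie in $[m'/4,m']$. Hence
$$
\|B\|_F^2/\|B\|^2\geq r/4,\qquad\|B\|_F^2/M\geq d/4 .
$$
By Theorem~\ref{thmRI}, there is a set $J$ of at least $\lfloor r/16\rfloor\geq r/32$ columns with $\|B_Jx\|^2\geq d\|x\|^2/16$. These columns are linearly independent, so $B_J$ is a column submatrix of $A^*$. For $|x|\geq e$ we have
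$$
\|B_Jx\|_\infty^2\geq\frac{\|B_Jx\|^2}r\geq\frac{d|J|}{16r}\geq\frac d{512}.
$$
This bounds $\herdisc(A^*)$ from below. Setting the other columns of $A^*$ to zero gives a realization of $\iA^*$, so the same bound holds for both margins.

Suppose \eqref{no}. It suffices to bound $\mu_\pm(\iA^*)$. Let $A$ be a realization of $\iA^*$ multiplied by $\eta:=1/2000$. Given a set $S$ of columns, let $z_j$ be the number of its columns of type $j$. Then $e^Tz=|S|$ and $\|A_{iS}\|^2\leq\eta^2(Pz)_i$. Since $\|A_{iS}\|^2\leq n$, we also have $\ln(1+\|A_{iS}\|^2)\leq\min\{\|A_{iS}\|^2,L\}$. By \eqref{window} for $\eta^2z$, the left-hand side of \eqref{condSub} is at most $16\eta^2|S|=4\cdot10^{-6}|S|$. Proposition~\ref{propSub} now gives $\mu_\pm(\iA^*)\leq801/\eta<2\cdot10^6$.
\end{proof}

\subsection{Inapproximability}

An algorithm approximates a quantity within a factor $\rho$ if it returns a number lying between the quantity and its $\rho$-multiple.

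\begin{proposition}\label{propHard}
Consider any one of the following quantities: $\mu(\iA)$ or $\mu_\pm(\iA)$ for a rational interval matrix $\iA$ with $m$ rows and $A_c=0$, or $\herdisc(A)$ for a rational matrix $A$ with $m$ rows.
\begin{enumerate}[(i)]
\item It is NP-hard to approximate it within any constant factor.
\item For each $\varepsilon\in(0,\frac12)$, no polynomial time algorithm approximates it within $(\log m)^{1/2-\varepsilon}$, unless every problem in NP is solvable in deterministic quasi-polynomial time.
\item There is $c>0$ such that no polynomial time algorithm approximates it within $c\sqrt{\log m}/\log\log m$ for all large $m$, unless satisfiability of 3-CNF formulas with $s$ variables is decidable in time $2^{o(s)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{propGap}, an approximation within $10^{-8}\sqrt d$ distinguishes \eqref{yes} from \eqref{no}. With a polynomial time algorithm, this takes time $N^{O(d)}$.

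(i) Take a large constant $d$, and use Theorem~\ref{thmLC}(a) with $c=7$. Its soundness bound implies \eqref{no} for all large $N$.

(ii) Fix an integer $k>1/(2\varepsilon)$, take $d:=\lceil\log^kN\rceil$, and use Theorem~\ref{thmLC}(a) with $c=6k+7$. Again, \eqref{no} follows for large $N$. The time $N^{O(d)}$ is quasi-polynomial. Finally, $\log m\leq3d\log N\leq3d^{1+1/k}$, whence $(\log m)^{1/2-\varepsilon}=o(\sqrt d)$.

(iii) Without repeated clauses, the formula has length $\nu=O(s^3\log s)$. Take $d:=\lceil\nu^{1/4}\rceil$, and use Theorem~\ref{thmLC}(b) with $k:=\lceil(2/c_0)\log\nu\rceil$. Then $\log N=O(\log^2\nu)$, and the soundness bound $\nu^{-2}$ implies \eqref{no} for large $\nu$. The time is $N^{O(d)}=2^{o(s)}$. Since $d\leq\log m=O(d\log^2d)$, we have $\sqrt{\log m}/\log\log m=O(\sqrt d)$.
\end{proof}

In the reduction, it is the unsatisfiable instances that lead to AE solvable systems. So the result also covers conditions that are easy to certify but not to check, such as solvability of a linear system of polynomial size for some sign vector.

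\begin{corollary}
Let $\rho\geq1$ be a constant. Unless $\mathrm{NP}=\mathrm{coNP}$, no condition on $(\iA,t)$ that belongs to NP is both sufficient for AE solvability of \eqref{sys} and satisfied whenever $t\geq\rho\,\mu(\iA)$.
\end{corollary}

\begin{proof}
Take $t:=2\cdot10^6\lceil\rho\rceil$ and a constant $d$ with $\sqrt d/23>t$. The condition would hold for $(\iA^*,t)$ in case \eqref{no} and fail in case \eqref{yes}. By Theorem~\ref{thmLC}(a), it would certify unsatisfiability.
\end{proof}

\subsection{Special cases}

The lower bounds remain valid for systems of inequalities, that is, with $\iA^\forall x\leq te$ in place of the equations in \eqref{sys}. This is the form of \cite[Example~1]{Hla}. Indeed, take two independent copies of each row of $\iA^*$. In case \eqref{yes}, realize the two copies with opposite signs. In case \eqref{no}, the left-hand side of \eqref{condSub} is at most $8\cdot10^{-6}|S|$, so Proposition~\ref{propSub} still applies.

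The classical setting of discrepancy theory is that of set systems, or $0/1$ matrices. We reach it by using the entries of $P$ as probabilities.

\begin{proposition}\label{propSets}
No polynomial time algorithm approximates the hereditary discrepancy of $0/1$ matrices within a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $\varepsilon\in(0,\frac12)$, none approximates it within $(\log m)^{1/2-\varepsilon}$, where $m$ is the number of rows, unless NP has randomized quasi-polynomial time algorithms.
\end{proposition}

\begin{proof}
Let $N$ be large, and put $q:=2L^3$. Repeat each row of $P$ exactly $q$ times and each column $dq(2N)^d$ times; a copy of column $j$ has type $j$. Independently replace each entry $p$ by $1$ with probability $p$, and by $0$ otherwise. The resulting matrix $\hat A$ has at most $2^L$ rows and at most $qN^{4d}\leq2^{L-1}$ columns.

Suppose \eqref{yes}. Take $z$ from Lemma~\ref{lmmProd} and put $r:=d\,e^Tz$. Let $S$ contain $dqz_j/2$ columns of type $j$, so that $|S|=qr/2$. Fix $x\in\{\pm1\}^S$. For each of the $qr$ copies of rows with $(Pz)_i=1$, the corresponding entry of $\hat A_Sx$ is a sum of independent terms bounded by $1$. Its variance is at least $dq/4$, as the entries of $P$ are at most $\frac12$. By the Berry--Esseen theorem, its absolute value is at most $\sqrt{dq}/4$ with probability at most $\frac12$. The rows are independent, so with probability at least $1-2^{qr/2-qr}$ we have
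$$
\herdisc(\hat A)\geq\disc(\hat A_S)>\sqrt{dq}/4 .
$$

Suppose \eqref{no}. Let $S\neq\emptyset$ have $z_j$ columns of type $j$. For a copy $k$ of row $i$, let $s_k$ be its number of ones in $S$, and put $\xi_k:=(s_k-2(Pz)_i-L)_+$. The mean of $\exp(s_k)$ is at most $\exp(2(Pz)_i)$, so the mean of $\exp(\xi_k)$ is at most $1+\exp(-L)$. By independence and Markov's inequality,
$$
\Pr\Big(\sum_k\xi_k>2L|S|\Big)\leq3\exp(-2L|S|).
$$
There are at most $2^{L|S|}$ sets of size $|S|$. Hence, with probability $1-o(1)$, we have $\sum_k\xi_k\leq2L|S|$ for all $S$ at once.

Assume this event, and put $A:=\eta\hat A/\sqrt q$ with $\eta:=1/4000$. Then $\|A_{kS}\|^2=\eta^2s_k/q$. If $k\in R(S)$, then $s_k\geq2L$, and consequently $s_k\leq8(Pz)_i$ or $s_k\leq4\xi_k$. By \eqref{window} for $8\eta^2z/q$, the rows of the first kind contribute at most $128\eta^2|S|$ to the left-hand side of \eqref{condSub}. The rows of the second kind contribute at most $8L\eta^2|S|/q\leq\eta^2|S|$. Since $129\eta^2<10^{-5}$, Proposition~\ref{propSub} gives
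$$
\herdisc(\hat A)\leq801\sqrt q/\eta .
$$

Thus the two cases are separated by a factor of $\Omega(\sqrt d)$ with high probability. The logarithm of the number of rows is $O(d\log N)$, and we finish as in Proposition~\ref{propHard}(i) and~(ii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For the systems \eqref{sys} with $0\in\iA$, a linear program decides AE solvability up to a factor of $O(\sqrt{\log m})$ in the tolerance. Under the exponential time hypothesis, no polynomial time test improves on this by more than a factor of order $\log\log m$. The lower bounds apply to every class of interval systems that contains \eqref{sys}, whereas the upper bound is proved for \eqref{sys} only. For hereditary discrepancy, the best exponent of $\log m$ attainable in polynomial time lies between $1/2$ and $3/2$, unless NP has quasi-polynomial time algorithms. Its exact value remains to be found.

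\end{document}
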